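# THE JOLY TOPOLOGY IS A MINIMAL AFFINELY INVARIANT HAUSDORFF TOPOLOGY

Claude

*Autonomous unpublished manuscript*

For two infinite dimensional normed spaces in metric duality, we consider the Joly topology on the convex sets which are closed for the duality, the empty set being adjoined as a point at infinity. We prove that no strictly weaker topology is both Hausdorff and invariant under affine changes of coordinates. The same holds for cones and for subspaces under linear changes of coordinates. No compatibility with inclusion, polarity or any operation on sets is assumed. When one space is the dual of the other, an invariant Hausdorff topology in which exhausting nets converge to the whole space and escaping nets converge to the empty set is stronger than the Joly topology at each infinite dimensional set. Finally, on a Banach space with a shrinking unconditional basis, the Joly topology is the only metrisable affinely invariant topology for which Galerkin approximations converge and the sandwich rule holds. This uniqueness fails in the Argyros-Haydon space.

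## 1. INTRODUCTION AND NOTATIONS

Mosco convergence makes the Legendre-Fenchel transform continuous in reflexive Banach spaces [14]. Beer and Borwein [6] showed that in every other Banach space this property is lost and the associated Mosco-Beer topology is not Hausdorff. The bounded Hausdorff topology has neither defect, but it does not allow a space to be approximated by its finite dimensional subspaces. Azé and Penot [2] therefore returned to a topology of Joly [11], whose definition has the continuity of the transform built into it. They proved that it is Hausdorff for all normed spaces in duality and that it is the Mosco-Beer topology in the reflexive case. For a space paired with its dual it is the slice topology of Beer [3].

This leaves open whether a milder remedy was available. We show that there is none which is independent of coordinates. For every pair of infinite dimensional normed spaces in metric duality, an affinely invariant Hausdorff topology on the closed convex sets, the empty set included, which is weaker than the Joly topology is equal to it (Theorem 2.1). In finite dimensions such a statement follows from compactness. Here compactness is replaced by the fact that changes of coordinates can magnify any failure of convergence into a pair of distinct limits (Proposition 2.1).

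The same fact shows that, when one space is the dual of the other, the natural behaviour at the two sets $\emptyset$ and $X$ already forces an invariant Hausdorff topology to be stronger than the Joly topology at all infinite dimensional sets (Theorem 2.2). In Section 3 we combine minimality with a category argument to obtain the uniqueness theorem stated in the abstract.

The closest earlier results concern particular topologies. Besides [6], Beer [5] proved that the slice topology is the supremum of the Wijsman topologies of all equivalent norms. Borwein and Vanderwerff [8] determined when one norm suffices, and Beer and Lucchetti [7] described the usual hyperspace topologies by gap and excess functionals. Our topologies need not come from any such functionals, and to our knowledge the results are new even for Mosco convergence in Hilbert space. An analogous statement for groups is Stoyanov's theorem on the minimality of the unitary group [16].

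Throughout, $X$ and $Y$ are infinite dimensional real normed spaces in *metric duality*: the pairing embeds $X$ isometrically in $Y^*$ and $Y$ isometrically in $X^*$. The pair is *classical* if $Y=X^*$ or $X=Y^*$. The closed unit balls are $B$ and $B_Y$. We denote by $\mathcal C$ the family of $\sigma(X,Y)$-closed convex subsets of $X$, **including the empty set**, which we count as finite dimensional. For $A\subset Y^*$ and $y\in Y$ we put $\sigma_A(y)=\sup_{w\in A}\langle w,y\rangle$. For open sets $U\subset X$, $V\subset Y$ and for $s\in\mathbb R$, let

$$U^-=\{C\in\mathcal C: C\cap U\ne\emptyset\},\qquad ]V,s[\;=\{C\in\mathcal C:\inf_V\sigma_C<s\},\qquad \mathcal E_r=\;]\operatorname{int}B_Y,-r[.$$

**Definition 1.1.** On the nonempty sets, the *Joly topology* $\tau_J$ is generated by the sets $U^-$ and $]V,s[$, as in [2]. We extend it to $\mathcal C$ by declaring $\mathcal C\setminus\{\emptyset\}$ open and taking the sets $\mathcal E_r$, $r>0$, as a base of neighbourhoods of $\emptyset$.

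Members of $\mathcal E_r$ miss $rB$. Together with [2, Proposition 2.2], this shows that $\tau_J$ is Hausdorff. The finite intersections of sets $U^-$, with $U\neq\emptyset$, form a base of neighbourhoods of $X$. We say that $\tau$ is *stronger than $\tau_J$ at $C$* if every $\tau_J$-neighbourhood of $C$ is a $\tau$-neighbourhood of $C$.

By a *finite rank operator* we mean a finite sum $T=\sum_k\langle\cdot,y_k\rangle u_k$ with $u_k\in X$ and $y_k\in Y$. It is defined on $Y^*$, and its values at finitely many linearly independent points of $Y^*$ can be prescribed arbitrarily in $X$. The operator $T+sI$ is invertible on $X$ for all small $s>0$.

**Definition 1.2.** Let $G$ be the group of bijections of $X$ of the form $x\mapsto\lambda x+Tx+b$, with $\lambda>0$, $T$ of finite rank and $b\in X$. A topology on $\mathcal C$ is *invariant* if $C\mapsto gC$ is continuous for every $g\in G$.

The topology $\tau_J$ is invariant. Each $g\in G$ extends to $Y^*$ by the same formula.

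A *polytope* is the convex hull of a finite, possibly empty, set. A *polyhedron* is a finite intersection of half-spaces $\{\langle\cdot,y\rangle\le s\}$ with $y\in Y$. The definition of $\tau_J$ gives the following property.

**(P)** Every $\tau_J$-neighbourhood of $C$ contains a polytope included in $C$ and a polyhedron including $C$.

**Lemma 1.1.** *Let $C\in\mathcal C$ be nonempty. Assume that $C$ is a polytope or a polyhedron, or that the pair is classical. If $y\in Y$, $\varepsilon>0$ and*
$$\sup_{x\in C}\big(\langle x,y\rangle-\varepsilon\|x\|\big)<s,$$
*then $\sigma_C(y')<s$ for some $y'\in Y$ with $\|y'-y\|<2\varepsilon$. In particular,*
$$d(0,C)>2r\quad\text{implies}\quad C\in\mathcal E_r.\tag{1}$$

*Proof.* The Hahn-Banach sandwich theorem gives such a $y'$ in $X^*$. This settles the case $Y=X^*$. It also settles the case of a polyhedron, since a functional bounded above on a nonempty polyhedron is a linear combination of the defining functionals. For a polytope, apply the minimax theorem to $\langle x,y-u\rangle$ on $C\times\varepsilon B_Y$.

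If $X=Y^*$, the convex function $h(v)=\inf_{\|u\|\le\varepsilon}\sigma_C(v+u)$ has conjugate $i_C+\varepsilon\|\cdot\|$, where $i_C$ is the indicator function. Its lower semicontinuous hull therefore takes the value $h^{**}(y)<s$ at $y$, which gives $y'$.

For (1), take $y=0$, $\varepsilon=1/2$ and $s=-r$. ∎

It is convenient to use *families* $(C_i)$ whose index set carries an ultrafilter. Limits are taken along it, and "eventually" means on one of its members. A family is *regular* if each of its terms is a polytope or a polyhedron, or if the pair is classical. Regularity is preserved by $G$. We put $\liminf C_i=\{x:d(x,C_i)\to0\}$ and

$$W=\{\sigma(Y^*,Y)\text{-}\lim x_i:\ (x_i)\text{ bounded},\ x_i\in C_i\text{ eventually}\}\subset Y^*.$$

The set $W$ is convex and contains $\liminf C_i$. The set attached in this way to $(gC_i)$ is $gW$. If $(x_i)$ is bounded with weak* limit $w$ and $T$ has finite rank, then $Tx_i\to Tw$ in norm.

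**Lemma 1.2.** *Let $(C_i)$ be a regular family.*

(a) *If $W\neq\emptyset$, $y\in V$ and $\sigma_W(y)<s$, then $C_i\in\;]V,s[$ eventually.*

(b) *If $C\in\mathcal C$, $C\subset\liminf C_i$ and $\sigma_W\le\sigma_C$, then $C_i\to C$ for $\tau_J$.*

*Proof.* (a) Take $s'$ with $\sigma_W(y)<s'<s$, and $\rho$ such that eventually there is $a_i\in C_i\cap\rho B$. Put $M=|s'|+\rho\|y\|$. For each $R>0$ we have, eventually, $\langle\cdot,y\rangle\le s'$ on $C_i\cap(R+\rho)B$. Otherwise weak* compactness would give $w\in W$ with $\langle w,y\rangle\ge s'$.

For $x\in C_i$ with $\|x\|>R+\rho$, apply this bound to the point of $[a_i,x]$ at distance $R$ from $a_i$. We get
$$\langle x-a_i,y\rangle\le M\|x-a_i\|/R\le 2M\|x\|/R.$$
Thus, eventually, $\langle x,y\rangle\le s'+2M\|x\|/R$ on all of $C_i$. Take $R$ large and use Lemma 1.1.

(b) For $C\ne\emptyset$ this follows from (a). If $C=\emptyset$, then $W=\emptyset$, so $d(0,C_i)\to\infty$ and (1) applies. ∎

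We shall also use the following remark. An infinite dimensional convex set has, arbitrarily near each of its points, points outside any given finite dimensional subspace. Hence finitely many points taken from such sets can be made linearly independent by arbitrarily small moves within those sets.

## 2. MINIMALITY OF THE JOLY TOPOLOGY

We say that $(C,(C_i))$ *degenerates to* $(A,D)\in\mathcal C\times\mathcal C$ if, for all $\tau_J$-neighbourhoods $N_A$ of $A$ and $N_D$ of $D$, there is $g\in G$ such that $gC\in N_A$ and $gC_i\in N_D$ eventually. The set of such pairs $(A,D)$ is closed and stable under $G$. It does not change when $C$ and the $C_i$ undergo a common translation. The notion is useful for the following reason.

**(D)** Suppose that $\tau$ is invariant, that $C_i\to C$ for $\tau$, and that $(C,(C_i))$ degenerates to $(A,D)$. Then two $\tau$-open sets which are $\tau_J$-neighbourhoods of $A$ and $D$ respectively must meet.

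Indeed $gC_i\to gC$ for $\tau$, so $gC_i$ is eventually in both.

**Proposition 2.1.** *Let $(C_i)$ be a regular family which does not converge to $C$ for $\tau_J$. Then:*

(a) *$(C,(C_i))$ degenerates to a pair of distinct sets;*

(b) *if $\emptyset\neq C\subset\liminf C_i$, it degenerates to a pair of distinct nonempty sets;*

(c) *if $C$ is infinite dimensional, it degenerates to $(X,\emptyset)$ or to $(\emptyset,X)$.*

*Proof.* By Lemma 1.2(b), one of the following three cases occurs.

**Case 1: $C\not\subset\liminf C_i$.** After a translation, $0\in C$ and $d(0,C_i)>\delta>0$ eventually.

If $C$ is finite dimensional, the sets $nC$ increase and converge for $\tau_J$ to the closure $K$ of their union. Given $r$, we have $nC_i\in\mathcal E_r$ eventually whenever $n\delta>2r$, by (1). We obtain the pair $(K,\emptyset)$.

Suppose that $C$ is infinite dimensional, and let $U_1,\dots,U_q$ be nonempty open sets. Choose linearly independent $c_k\in C$ and a finite rank operator $T$ with $Tc_k\in U_k$. For small $s>0$, the map $h=T+sI$ is in $G$ and $hc_k\in U_k$. For $\lambda\ge1$, the set $\lambda hC$ contains $hC$, so it meets each $U_k$. On the other hand,
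$$d(0,\lambda hC_i)\ge\lambda\delta/\|h^{-1}\|$$
eventually. Taking $\lambda$ large and using (1), we obtain the pair $(X,\emptyset)$.

**Case 2: $C$ is infinite dimensional, $C\subset\liminf C_i$, and $\sigma_W(y)>\sigma_C(y)$ for some $y$.** After a translation, $\sigma_C(y)=0$. The closures $J$ of $\langle C,y\rangle$ and $J'$ of $\langle W,y\rangle$ are intervals containing $0$. Put
$$S=\{x\in X:\langle x,y\rangle\in\mathbb R_+J\},\qquad S'=\{x\in X:\langle x,y\rangle\in\mathbb R_+J'\}.$$
These are distinct nonempty members of $\mathcal C$, since $S\subset\{\langle\cdot,y\rangle\le0\}$ and $S'\supset\{\langle\cdot,y\rangle\ge0\}$. We show that $(C,(C_i))$ degenerates to $(S,S')$.

Let $U_1,\dots,U_p$ be open sets meeting $S$, and let $U_{p+1},\dots,U_q$ be open sets meeting $S'$. Choose $b_k$ in the corresponding intersections. For $\lambda$ large, $\langle b_k,y\rangle/\lambda$ lies in $J$ if $k\le p$ and in $J'$ if $k>p$. Fix such a $\lambda$. Choose $e\in X$ with $\langle e,y\rangle=1$, and let $Q=I-\langle\cdot,y\rangle e$.

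By the remark ending Section 1, there are linearly independent points $w_1,\dots,w_p\in C$ and $w_{p+1},\dots,w_q\in W$ with $\lambda\langle w_k,y\rangle$ so close to $\langle b_k,y\rangle$ that
$$\lambda\langle w_k,y\rangle e+Qb_k\in U_k.$$
Take $T$ of finite rank with $Tw_k=b_k$, and set
$$g_s=\lambda\langle\cdot,y\rangle e+Q(T+sI).$$
Then $\langle g_s\,\cdot,y\rangle=\lambda\langle\cdot,y\rangle$, and $g_s$ acts on $\ker y$ as $QT+sI$. Hence $g_s\in G$ for small $s>0$.

The operator $g_0$ has finite rank, $g_0w_k\in U_k$, and $\|g_s-g_0\|\le s\|Q\|$. Therefore, for small $s$, the set $g_sC$ meets $U_1,\dots,U_p$, and $g_sC_i$ eventually meets $U_{p+1},\dots,U_q$.

Since $g_sC\subset S$, each set $]V,c[$ containing $S$ contains $g_sC$. Since $\sigma_{S'}=+\infty$ outside $\mathbb Ry$, we also have $\sigma_{g_sW}\le\sigma_{S'}$. By Lemma 1.2(a), each set $]V,c[$ containing $S'$ contains $g_sC_i$ eventually. This gives the pair $(S,S')$.

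Finally, $S-te\to\emptyset$ and $S'-te\to X$ as $t\to+\infty$. So we also obtain the pair $(\emptyset,X)$.

**Case 3: $C$ is finite dimensional and $W\not\subset C$.** Let $E$ be the linear span of $C$. We use the maps
$$g_s=(1-s)T+sI,$$
where $T$ has finite rank and is the identity on $E$. For small $s>0$ they belong to $G$, and $g_sC=C$.

Suppose first that $W$ is infinite dimensional. Given nonempty open sets $U_1,\dots,U_q$, choose $w_k\in W$ linearly independent modulo $E$, and choose $T$ with $Tw_k\in U_k$. For small $s$, the set $g_sC_i$ eventually meets each $U_k$. We obtain the pair $(C,X)$.

Otherwise the span $F$ of $C\cup W$ is finite dimensional. Choose $T$ injective on $F$, and let $D$ be the closure of $TW$. Then $D\in\mathcal C$ and $D\not\subset C$. If $D\in U^-$, then as before $g_sC_i\in U^-$ eventually, for each small $s$.

Now let $D\in\;]V,c[$, and take $y\in V$ with $\sigma_D(y)<c$. Define $\Phi_s:Y\to F^*$ by $\Phi_s(v)=\langle g_s\,\cdot,v\rangle|_F$. Since $T$ is injective on $F$, the map $\Phi_0$ is onto and has a linear right inverse $\Psi$. For small $s$ put
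$$y_s=y+\Psi(\Phi_s\Psi)^{-1}(\Phi_0y-\Phi_sy).$$
Then $y_s\to y$ as $s\to0$, and $\Phi_sy_s=\Phi_0y$. Thus, for small $s$, we have $y_s\in V$ and $\sigma_{g_sW}(y_s)=\sigma_D(y)<c$. By Lemma 1.2(a), $g_sC_i\in\;]V,c[$ eventually. We obtain the pair $(C,D)$. ∎

We can now prove the main result.

**Theorem 2.1.** *Let $X$, $Y$ be infinite dimensional normed spaces in metric duality.*

(a) *An invariant Hausdorff topology on $\mathcal C$ which is weaker than $\tau_J$ is equal to $\tau_J$.*

(b) *The same holds on $\mathcal C\setminus\{\emptyset\}$ for topologies in which the sets $U^-$ are open.*

(c) *If an invariant topology on $\mathcal C$ is weaker than $\tau_J$, and if $\emptyset$ and $X$ have disjoint neighbourhoods for it, then it has the same neighbourhoods as $\tau_J$ at every infinite dimensional set.*

*Proof.* Let $\tau$ be the topology in question, and suppose that it is not stronger than $\tau_J$ at $C$. Then some $\tau_J$-neighbourhood $\mathcal A$ of $C$, of the form $U^-$ or $]V,s[$, is not a $\tau$-neighbourhood of $C$.

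Every $\tau$-open set $N$ containing $C$ therefore contains some $D\notin\mathcal A$. As $N$ is $\tau_J$-open, by (P) it contains a polytope included in $D$ and a polyhedron including $D$. One of these two sets is outside $\mathcal A$. Indexing by $N$ and refining the filter of sections to an ultrafilter, we obtain a regular family which converges to $C$ for $\tau$ but not for $\tau_J$.

Each assertion now follows from (D) and the corresponding part of Proposition 2.1. ∎

By (b), the failure of the Hausdorff property found in [6] is shared by every invariant topology which lies between the Mosco-Beer topology and $\tau_J$ and differs from $\tau_J$. Invariance cannot be omitted: the Wijsman topology of a Banach space is Hausdorff and is in general strictly weaker than $\tau_J$ [8].

The theorem turns statements of determination into criteria for convergence.

**Corollary 2.1.** *Let $\varphi$ be a $\tau_J$-continuous map from $\mathcal C$ into a Hausdorff space. Assume either that the maps $\varphi\circ g$, $g\in G$, separate the points of $\mathcal C$, or that $\varphi(\emptyset)\neq\varphi(X)$ and $C$ is infinite dimensional. Then a net $(C_i)$ converges to $C$ for $\tau_J$ if and only if $\varphi(gC_i)\to\varphi(gC)$ for every $g\in G$.*

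*Proof.* Apply Theorem 2.1 to the topology generated by the maps $\varphi\circ g$. ∎

When $Y=X^*$ we have $\mathcal E_r=\{C:d(0,C)>r\}$, so $\varphi=\min(1,d(0,\cdot))$ is continuous. This choice gives Beer's theorem [5] and shows that $\tau_J$ is then completely regular.

The restriction on the dimension in the second alternative is needed. For $Y=X^*$, three points $b_k$ not on a line and small $\delta>0$, the function $C\mapsto(\delta-\max_kd(b_k,C))^+$ is positive at $X$ and vanishes at $\emptyset$ and at every segment.

The next result does not assume that $\tau$ is weaker than $\tau_J$. Its condition (i) extends to nets of convex sets the requirement, put forward in [2], that a space should be the limit of subspaces exhausting it.

**Theorem 2.2.** *Let the pair be classical, and let $\tau$ be an invariant Hausdorff topology on $\mathcal C$ such that, for nets,*

(i) *$C_i\to X$ whenever $d(x,C_i)\to0$ for every $x\in X$;*

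(ii) *$C_i\to\emptyset$ whenever $d(0,C_i)\to\infty$.*

*Then $\tau$ is stronger than $\tau_J$ at every infinite dimensional set.*

*Proof.* By (i) and (ii), the $\tau$-neighbourhoods of $X$ and of $\emptyset$ are $\tau_J$-neighbourhoods. All families are regular, so (D) and Proposition 2.1(c) apply. ∎

Continuity of the Legendre-Fenchel transform thus follows from hypotheses which do not mention it. We write $E(f)$ for the epigraph of $f$, and $\Gamma_Y(X)$ for the set of proper $\sigma(X,Y)$-lower semicontinuous convex functions.

**Corollary 2.2.** *Let $\tau$ satisfy the hypotheses of Theorem 2.2 for a classical pair $(X\times\mathbb R,Y\times\mathbb R)$. Let $f_i,f\in\Gamma_Y(X)$, with $\operatorname{dom}f$ infinite dimensional. If $E(f_i)\to E(f)$ for $\tau$, then $f_i\to f$ and $f_i^*\to f^*$ for the Joly topologies on functions.*

*Proof.* By [2, Definition 1.2], we must show that $E(f)\subset\liminf E(f_i)$ and $E(f^*)\subset\liminf E(f_i^*)$. Theorem 2.2 gives $E(f_i)\to E(f)$ for $\tau_J$, hence the first inclusion. If $f^*(y)<s$, then any neighbourhood of $(y,-1)$ eventually contains a point $(y_i,-t_i)$ with $t_i>0$ and
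$$t_if_i^*(y_i/t_i)=\sigma_{E(f_i)}(y_i,-t_i)<s.$$
This gives the second inclusion. ∎

For cones no point at infinity is needed. We write $K^\circ$ for the polar cone.

**Theorem 2.3.** *Let $X$, $Y$ be infinite dimensional normed spaces in metric duality. Let $\mathcal S$ be the family of nonempty cones in $\mathcal C$, or the family of linear subspaces in $\mathcal C$. A Hausdorff topology $\tau$ on $\mathcal S$ which is weaker than $\tau_J$ and invariant under the linear members of $G$ is equal to $\tau_J$.*

*Proof.* On $\mathcal S$, the topology $\tau_J$ is generated by the sets $U^-$ and the sets $]V,1[\;=\{K:K^\circ\cap V\neq\emptyset\}$. Say that $(-)$, respectively $(+)$, holds at $K$ if the sets of the first, respectively second, kind containing $K$ are $\tau$-neighbourhoods of $K$. Polarity carries $\tau$ to a topology with the same properties for the pair $(Y,X)$, and it exchanges $(+)$ and $(-)$. It is therefore enough to prove $(+)$ for every pair.

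Suppose that $(+)$ fails at $K$. As in Theorem 2.1, there are polyhedra $K_i\in\mathcal S$ which converge to $K$ for $\tau$ and stay outside some set $]V,1[$ containing $K$. By Lemma 1.2(a), and since $W$ is a cone, there are $y\in K^\circ$ and $w\in W$ with $\langle w,y\rangle=1$.

*First, let $K$ be finite dimensional.* Case 3 above uses only linear maps and produces a pair of distinct members of $\mathcal S$. This contradicts (D). So $(+)$ holds at all finite dimensional members of $\mathcal S$.

*Next, let $K^\circ$ be infinite dimensional.* Fix $e\neq0$ and put $L=\langle K,y\rangle e$. This member of $\mathcal S$ is $\{0\}$ or $-\mathbb R_+e$. Apply $(+)$ at $L$ to a small ball around a functional which is positive at $e$. We get a $\tau$-open set $N\ni L$ whose members all miss a fixed ball centred at $e$.

The set $N$ contains a basic $\tau_J$-neighbourhood of $L$, given by finitely many open sets $U_k$ and $V_l$. Choose linearly independent $v_l\in V_l\cap L^\circ$ and linearly independent $z_l\in K^\circ$. There is a linear $R\in G$ with $R^*v_l=z_l$: take a suitable automorphism of the span of all these vectors and extend it by the identity on a $\sigma(Y,X)$-closed complement.

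For small $s>0$, the map $g_s=\langle\cdot,y\rangle e+sR$ belongs to $G$, and
$$g_s^*v_l=\langle e,v_l\rangle y+sz_l\in K^\circ.$$
Moreover $g_0K=L$. Hence $g_sK\in N$ for small $s$, and then $g_sK_i\in N$ eventually. But $g_0w=e$, so for small $s$ the set $g_sK_i$ eventually meets the ball centred at $e$. This is a contradiction.

*Finally, let $K^\circ$ be finite dimensional.* Then $K$ is infinite dimensional. The preceding step, applied to $(Y,X)$, shows that $(-)$ holds at $K$. Thus $K\subset\liminf K_i$. Case 2 gives, by linear maps, a pair $(S,S')$ of distinct members of $\mathcal S$, again contradicting (D). ∎

## 3. UNIQUENESS AMONG METRISABLE TOPOLOGIES

In this section $X$ is a Banach space and $Y=X^*$.

**Definition 3.1.** Let $\tau$ be a topology on $\mathcal C$.

(a) It is *fully invariant* if every continuous affine bijection of $X$ acts continuously on $\mathcal C$.

(b) It is *consistent* if every neighbourhood of every $C$ contains a set
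$$\{D:\ D\cap U_k\neq\emptyset\ (k\le p),\ \ D\cap rB\subset C+\varepsilon B\},\tag{2}$$
where $p\geq 0$, the $U_k$ are open sets meeting $C$, and $r,\varepsilon>0$.

(c) It obeys the *sandwich rule* if, for every neighbourhood $N$ of any $C$, there is a neighbourhood $N'$ of $C$ such that each member of $\mathcal C$ lying between two members of $N'$ belongs to $N$.

Consistency says that Galerkin approximations converge, even when they lie inside the limit only up to errors which vanish on bounded sets. It amounts to being weaker than the bounded proximal topology (see [4]). It implies conditions (i) and (ii) of Theorem 2.2, as well as the following facts.

- An increasing sequence converges to the closure of its union.
- $\overline{C+\delta B}\to C$ as $\delta\downarrow0$.
- Each neighbourhood of a nonempty $C$ contains all polytopes $\operatorname{conv}\{a'_1,\dots,a'_p\}$ with the $a'_k$ close enough to suitable points $a_k\in C$.

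In particular, a consistent topology is separable when $X$ is separable.

The Joly topology is fully invariant. It is consistent by Lemma 1.2(b), and it obeys the sandwich rule because its generating sets are monotone for inclusion. When $X^*$ is separable it is second countable and completely regular, hence metrisable.

**Theorem 3.1.** *Let $X$ be a Banach space with a shrinking unconditional basis. Then $\tau_J$ is the only metrisable, fully invariant, consistent topology on $\mathcal C$ which obeys the sandwich rule.*

This applies to $c_0$. It also applies to $\ell_p$ and $L^p[0,1]$ for $1<p<\infty$, where it characterises the Mosco-Beer topology.

Let $\tau$ be a topology with these four properties. We renorm $X$ so that the basis is $1$-unconditional, denote the basis projections by $P_n$, and put $Z_n=\ker P_n$. The proof needs three lemmas. The first adapts the usual category argument for the continuity of group actions (compare [12, Section 9]).

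**Lemma 3.1.** *Fix $\lambda\geq1$. Let $k_j$ be diagonal operators with entries in $[1,\lambda]$, the first $j$ entries of $k_j$ being $1$. If $E_j\to E$ for $\tau$, then $k_jE_j\to E$ for $\tau$.*

*Proof.* Suppose that $k_jE_j\notin N$ for infinitely many $j$, where $N$ is a closed neighbourhood of $E$. The family $\mathcal P$ of polytopes with finitely supported vertices is dense. Since $\tau$ is metrisable and each $k_j$ acts continuously, we may assume that $E_j\in\mathcal P$. Replace the entries of $k_j$ beyond the support of $E_j$ by $1$, and pass to a subsequence. We may then assume that the operators $k_j-I$ have disjoint finite supports and that $k_jE_j\notin N$ for all $j$.

For $A\subset\mathbb N$, the diagonal operator $h_A=\prod_{j\in A}k_j$ is an automorphism of $X$. For $O$, $O'$ in a countable base of $\tau$, with $E\in O$, let
$$\Omega(O,O')=\{A\subset\mathbb N:\ h_A(O)\subset\overline{O'},\ \ h_A^{-1}(\overline{O'})\subset N\}.$$
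These sets cover the Cantor space $2^{\mathbb N}$, since each $h_A$ acts as a homeomorphism. They are closed: the two inclusions need only be tested on $\mathcal P\cap O$ and $\mathcal P\cap O'$, and $A\mapsto h_A^{\pm1}\Pi$ is locally constant for $\Pi\in\mathcal P$.

By Baire's theorem, one of them has an interior point. It then contains a finite set $A$, together with $A\cup\{j\}$ for all large $j$. For those $j$,
$$k_j(O)=h_A^{-1}h_{A\cup\{j\}}(O)\subset N.$$
Since $E_j\in O$ for large $j$, this is a contradiction. ∎

The second lemma uses a convexity device familiar from the study of the metric approximation property (compare [10]).

**Lemma 3.2.** *Let $K\subset X$ be nonempty, bounded and convex. For every $j$ and every $\delta>0$, there is a convex combination $T$ of the $P_n$, $n\ge j$, such that $TK\subset K+\delta B$.*

*Proof.* Simons' inequality [15] states the following. If $(\phi_n)$ is a uniformly bounded sequence of real functions on a set $\Omega$, and if every countable convex combination of them attains its supremum, then
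$$\inf\{\sup_\Omega\phi:\phi\in\operatorname{conv}(\phi_n)\}\le\sup_\Omega\limsup_n\phi_n.$$
Let $\Omega$ be the product of the weak* closure of $K$ in $X^{**}$ with $B_{X^*}$. For $n\ge j$ put
$$\phi_n(w,y)=\langle w,P_n^*y\rangle-\sigma_K(y).$$
These functions are uniformly bounded and upper semicontinuous on the compact space $\Omega$, so the attainment condition holds. Since the basis is shrinking, $\lim_n\phi_n\le0$. Hence some convex combination $T$ satisfies
$$\sup_{x\in K}d(Tx,K)=\sup_{x\in K,\ \|y\|\le1}\big(\langle Tx,y\rangle-\sigma_K(y)\big)<\delta.\qquad∎$$

**Lemma 3.3.** *If $0\in E\in\mathcal C$ and $R>0$, then $\overline{E+(RB\cap Z_m)}\to E$ for $\tau$ as $m\to\infty$.*

*Proof.* Let $N$ be a neighbourhood of $E$, and let $N'$ be an open neighbourhood given by the sandwich rule. Choose $\delta\in(0,R)$ with $E_\delta=\overline{E+\delta B}\in N'$, and put $s=\delta/R$. By Lemma 3.2, there are convex combinations $T_j$ of the $P_n$, $n\ge j$, with $T_j(E\cap jB)\subset E+j^{-1}B$. Set
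$$l_j=(1-s)T_j+sI,\qquad F_j=\overline{l_jE+\delta B}.$$
The operator $l_j$ is diagonal with entries in $[s,1]$, and its first $j$ entries are $1$.

Since $l_jx\to x$ for each $x$, we have $E_\delta\subset\liminf F_j$. Suppose that $x\in E$, $b\in B$ and $\|l_jx+\delta b\|\le r+1$. Then $\|x\|\le(r+1+\delta)/s$. As soon as $j$ exceeds this bound, convexity gives $l_jx\in E+j^{-1}B$. Hence $F_j\cap rB\subset E_\delta+2j^{-1}B$ for large $j$. By consistency, $F_j\to E_\delta$.

Lemma 3.1 now yields $l_j^{-1}F_j\in N'$ for some $j$. For all large $m$ we have $l_j=sI$ on $Z_m$, and therefore
$$E\subset\overline{E+(RB\cap Z_m)}\subset l_j^{-1}F_j.$$
The middle set thus belongs to $N$. ∎

*Proof of Theorem 3.1.* By Theorem 2.1, it suffices to show that $\tau$ is weaker than $\tau_J$. At $\emptyset$ this follows from consistency. Let $C$ be nonempty; we may assume $0\in C$. Let $N$ be a $\tau$-neighbourhood of $C$, and let $N'$ be an open neighbourhood given by the sandwich rule. Fix a metric $\varrho$ for $\tau$, and choose $\eta>0$ such that $N'$ contains the closed ball of radius $2\eta$ about $C$.

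We enlarge $C$ repeatedly without leaving $N'$, a device familiar from the study of order topologies (compare [9]). Take $E_0=\overline{C+\delta B}$ with $\delta>0$ and $\varrho(E_0,C)<\eta$. By Lemma 3.3, choose successively
$$E_n=\overline{E_{n-1}+(nB\cap Z_{m_n})},\qquad\varrho(E_n,E_{n-1})<2^{-n}\eta.$$
The $E_n$ converge to the closure $E_\infty$ of their union, so $E_\infty\in N'$.

The polar $K=\{y:\sigma_{E_\infty}(y)\le1\}$ is bounded, because $\delta B\subset E_\infty$. Each $y\in K$ satisfies $\|y-P_{m_n}^*y\|\le1/n$ for all $n$. Hence $K$ is totally bounded in norm.

By consistency, $N'$ contains a set of the form (2) for $E_\infty$. Choose $b_k\in E_\infty\cap U_k$, and enlarge $r$ so that all the $b_k$ lie in $rB$. Put $\theta=\varepsilon/(3r^2)$, and let $y_1,\dots,y_q\in K$ be a $\theta$-net of $K$. Whenever $\|y'_l-y_l\|<\theta$ for all $l$, consider the polyhedron
$$Q=\{x:\langle x,y_l'\rangle\le1+\theta r\ \ (l\le q)\}.$$
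It contains the $b_k$. If $x\in Q\cap rB$, then $\langle x,y\rangle\le1+3\theta r$ for all $y\in K$. By the bipolar theorem $x/(1+3\theta r)\in E_\infty$, so $x\in E_\infty+\varepsilon B$. Thus $Q\in N'$.

Since $\sigma_C(y_l)\le1$, every $D$ in some $\tau_J$-neighbourhood of $C$ is contained in such a polyhedron $Q$. By consistency at $C$, every $D$ in some $\tau_J$-neighbourhood of $C$ also contains a polytope belonging to $N'$. The sandwich rule shows that $N$ is a $\tau_J$-neighbourhood of $C$. ∎

Both existence and uniqueness depend on the space.

**Proposition 3.1.** *Let $X$ be an infinite dimensional separable Banach space.*

(a) *If $X^*$ is not separable, there is no metrisable invariant consistent topology on $\mathcal C$.*

(b) *If the space $L(X)$ of bounded operators is norm separable, there is a metrisable, fully invariant, consistent topology on $\mathcal C$ which obeys the sandwich rule and is strictly stronger than $\tau_J$.*

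*Proof.* (a) Such a topology $\tau$ would be second countable. For $\|y\|=1$ let $H_y=\{\langle\cdot,y\rangle\le0\}$. If $V$ is the open ball of radius $\varepsilon$ about $y$, then $H_z\in\;]V,1[$ means that $tz\in V$ for some $t\ge0$. This gives $\|z-y\|<2\varepsilon$. By Theorem 2.2, the map $H_y\mapsto y$ is therefore continuous from $\tau$ to the norm topology. The unit sphere of $X^*$ would then be separable.

(b) Here $X^*$ is separable, since it embeds in $L(X)$. Put $\psi(C)=\min(1,\sup_{x\in C}\|x\|)$ for $C\neq\emptyset$, and $\psi(\emptyset)=1$. Let $\tau$ be generated by $\tau_J$ and the functions $\psi\circ g$, where $g$ runs over all continuous affine bijections. It is fully invariant.

If $g_n\to g$ in norm, then $\min(1,\|g_nx\|)\to\min(1,\|gx\|)$ uniformly on $X$. Hence countably many $g$ suffice, and $\tau$ is metrisable. The sandwich rule holds because each $\psi\circ g$ is monotone on the nonempty sets and equals $1$ on a $\tau_J$-neighbourhood of $\emptyset$.

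For consistency, let $(C_i)$ lie eventually in each set (2) for $C$. This property is preserved by every $g$, so we need only check that $\psi(C_i)\to\psi(C)$. This is clear for $C=\emptyset$. Otherwise $\liminf\psi(C_i)\ge\psi(C)$. If $\psi(C)<c<1$, then eventually $\emptyset\neq C_i\cap2B\subset cB$, and convexity gives $C_i\subset cB$. So $\psi(C_i)\to\psi(C)$.

Finally, let $(x_n)$ be a weakly null sequence of unit vectors. Then $[0,x_n]\to\{0\}$ for $\tau_J$ by Lemma 1.2(b), whereas $\psi([0,x_n])=1$ and $\psi(\{0\})=0$. ∎

Part (a) applies to $\ell_1$, $L^1[0,1]$ and $C[0,1]$. Part (b) applies to the space of Argyros and Haydon [1], whose dual is isomorphic to $\ell_1$ and on which every operator is a compact perturbation of a multiple of the identity.

An unconditional basis is shrinking exactly when the dual is separable [13, Section 1.c]. On a space with an unconditional basis, there is therefore exactly one topology with the four properties of Theorem 3.1 if the dual is separable, and none otherwise. We do not know whether the sandwich rule can be omitted from that theorem.
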